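\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\G}{{\cal G}}
\newcommand{\PO}{Player~$1$\xspace}
\newcommand{\PT}{Player~$2$\xspace}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\zug}[1]{\langle #1 \rangle}
\newcommand{\set}[1]{\{ #1 \}}

\begin{document}
\title{Playing Against a Bluffing Opponent:\\ Four Colors Are Tractable, Five Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Playing Against a Bluffing Opponent}
\institute{}
\maketitle

\begin{abstract}
In a {\em color-restricted adversary} (CRA) game, the opponent holds one of $k$ secret colors and may only use edges of that color. Asta and Avni, who introduced these games, consider two extensions: the proponent may use {\em mixed} strategies, or the game is {\em generalized} so that a color leaves the opponent several moves. They give a PSPACE bound for each. We ask what happens when the two are combined, so that the opponent can bluff about her color. For reachability objectives, we determine the exact number of colors at which the problem becomes undecidable. With four colors, the value is computable in polynomial time, and the possible values are precisely $\frac12$ and $\frac12\pm\frac1{2m}$, for integers $m\geq1$. With five colors, it is undecidable whether the value is at least $\frac25$, although the arena has no probabilistic transitions and every move is public. The boundary has an algebraic source: the polytopes that describe the proponent's guarantees are governed by systems of $k$ subspaces of a vector space, whose classification is tame for $k=4$ and wild for $k=5$.

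\keywords{Graph games \and partial-information games \and mixed strategies \and undecidability \and four subspace problem}
\end{abstract}

\section{Introduction}
In reactive synthesis~\cite{PR89}, a system and its environment are modeled as the two players of a graph game, and a strategy for the system player serves as an implementation. Asta and Avni~\cite{AA26} recently proposed {\em color-restricted adversary} (CRA) games as a way to use prior knowledge about the environment. The environment, \PT, holds one of $k$ {\em colors}, which dictates her moves. The system, \PO, knows what each color would do, and he must infer the actual color from the moves that he sees.

They study two extensions separately. In the first, \PO plays a {\em mixed} strategy and maximizes his probability of winning against the worst color. In the second, called {\em generalized} CRA games, a color restricts \PT's moves without determining them, and \PO must win surely. They give a PSPACE upper bound for each. The two extensions naturally arise together.

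\smallskip\noindent{\bf Intercepting an intruder.} A guard robot knows that an intruder is heading to one of $k$ sites. Every site can be approached by several routes, and routes to different sites overlap. The guard cannot cover all sites, so it randomizes. The intruder, in turn, may prefer a route that suggests the wrong site.

\paragraph*{Graph games with a bluffing opponent.}
We study the value of generalized CRA reachability games under mixed strategies. A new phenomenon appears in these games. A move of \PT may make a color less likely without ruling it out, and she controls by how much.

\begin{example}\label{ex:bluff}
There are four colors. \PO starts by conceding one color: if it is \PT's color, he loses. \PT then announces one of the other three colors. Announcements are edges that carry all colors, so she is free to lie. Finally, \PO bets on whether the announcement is true. A bet on a set $S$ of colors is a \PT vertex from which the colors in $S$ lead to the target and all others lead to a losing sink.

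By making both of his choices uniformly at random, \PO wins with probability $\frac34\cdot\frac12=\frac38$. He cannot do better. Suppose that \PT draws her color uniformly and, unless it was conceded, tells the truth with probability $\frac12$ and tells each of the two lies with probability $\frac14$. Given that her color was not conceded, each bet is then correct with probability $\frac12$. Had she always told the truth, or always lied, he could have won with probability~$\frac34$.
\end{example}

We ask whether the value of such a game can be computed. The answer depends on the number of colors, and we locate the boundary.

\paragraph{Four colors.}
With at most four colors, the value is computable in polynomial time, and the values of four-color games are exactly
\[
0,\ \tfrac14,\ \tfrac13,\ \tfrac38,\ \tfrac25,\ \tfrac5{12},\ \ldots\quad \tfrac12\quad \ldots,\ \tfrac7{12},\ \tfrac35,\ \tfrac58,\ \tfrac23,\ \tfrac34,\ 1
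\]
(Thm.~\ref{thm:four}). We study the vectors of winning probabilities, one entry per color, that \PO can guarantee within a given number of steps. They form a polytope. We show that, for every $k$, each vertex of this polytope can be written as $(p_1,\ldots,p_k)/q$ with integers that satisfy
\begin{equation}\label{eq:tits}
q^2+\sum_i p_i^2-q\sum_i p_i\;\leq\;1 .
\end{equation}
For $k=4$, this confines all vertices, in all games, to twelve fixed lines. A pumping argument then bounds the denominators of the inequalities that describe the infinite-horizon game.

\paragraph{Five colors.}
With five colors, it is undecidable whether the value is at least $\frac25$ (Thm.~\ref{thm:five}). The difficulty is that the input contains no numbers: there are no transition probabilities, weights, or priors. We show that the players' own choices generate every rational point of a four-dimensional region, and that they can apply affine maps inside it. We then encode Post's correspondence problem.

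\paragraph{Variants.}
The same boundary holds when the color is drawn from a known distribution, and for turn-based games without chance in which a randomizing player has $k$ reachability objectives. For every $k$, the value can still be approximated, by a reduction to~\cite{AC+20}.

\paragraph*{Related work}
When colors determine all moves, the opponent is a deterministic special case of a multi-environment MDP~\cite{RS14}. Bovy et al.~\cite{BP+26} show that the finite-horizon value problem for randomized policies is in NP for deterministic environments, even under partial observation. An opponent who knows her type and chooses how much of it to reveal is the subject of repeated games with incomplete information~\cite{AM95}. Our games are closest to the recursive games of Rosenberg and Vieille~\cite{RV00}, who study the existence of the maxmin rather than its computation.

\paragraph{Multi-objective stochastic games.}
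Treating each color as an objective turns our games into turn-based games with a conjunction of reachability objectives. For stochastic arenas, Chen et al.~\cite{CF+13} characterize the achievable vectors by equations over convex sets, and Lem.~\ref{lem:eq} below is an instance of their characterization. They prove undecidability when the proponent is restricted to {\em deterministic} strategies. For randomized strategies, Brenguier and Forejt~\cite{BF16} prove decidability for a class of stopping games with two objectives, and Ashok et al.~\cite{AC+20} give an approximation algorithm and list exact decidability as open. Our results concern randomized strategies on arenas {\em without} probabilistic transitions.

\paragraph{Systems of subspaces.}
The left-hand side of~\eqref{eq:tits} is the Tits form of the problem of classifying $k$ subspaces of a vector space. That problem has finite type for $k\leq3$~\cite{Gab72}, is tame for $k=4$~\cite{GP72}, and is wild for $k\geq5$. We borrow two standard ideas from this theory: the bound on the Tits form through endomorphisms (see~\cite{Kac80}), and Schofield's study of the subrepresentations of a general representation~\cite{Sch92}. What we add is that these ideas yield an invariant of games. Curiously, our four-color values, multiplied by four, are the scalars that are sums of four orthogonal projections~\cite{KRS02}. Finally, lattices of convex sets are studied by Bergman~\cite{Ber05}, and computing with joins and meets is a classical idea of von Staudt. Unlike in his constructions, a segment in our setting cannot be extended to a line.

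\section{Generalized CRA Games with Mixed Strategies}
A {\em generalized CRA reachability game}~\cite{AA26}, or simply a {\em game}, is $\G=\zug{V,E,k,l,T}$. Here $\zug{V,E}$ is a finite directed graph in which every vertex has a successor, $V=V_1\cup V_2$ is split between the players, and $T\subseteq V$ is \PO's target. The function $l$ labels each edge that leaves $V_2$ with a subset of $[k]=\set{1,\ldots,k}$. Every color appears on at least one outgoing edge of every vertex in $V_2$.

\paragraph*{Strategies and values}
A {\em mixed strategy} $\sigma$ for \PO maps each history that ends in $V_1$ to a distribution over successors. For $g\in[k]$, a {\em $g$-strategy} $\tau$ for \PT maps each history that ends in $V_2$ to an outgoing edge whose label contains $g$. Let $\Pr^{\sigma,\tau}_v[\Diamond T]$ be the probability that the play from $v$ visits $T$. We define
\[
\val(\sigma,v)=\min_{g\in[k]}\ \inf_{g\text{-strategy }\tau}\ {\Pr}^{\sigma,\tau}_v[\Diamond T]
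\qquad\text{and}\qquad \val(v)=\sup_\sigma\val(\sigma,v).
\]
Allowing $\tau$ to randomize does not change the infimum. When each color has a single outgoing edge at each vertex of $V_2$, this is the value defined in~\cite{AA26}.

\paragraph*{Convex sets}
For convex sets $X$ and $Y$, their {\em join} is $X\vee Y=\conv(X\cup Y)$ and their {\em meet} is $X\wedge Y=X\cap Y$. A set $X\subseteq\Real^k_{\geq0}$ is {\em down-closed} if it is closed under multiplying coordinates by factors in $[0,1]$. Both operations preserve this property. For $S\subseteq[k]$, the {\em box} $B_S$ consists of the vectors in $[0,1]^k$ that vanish outside $S$. We write $e_i$ for the unit vectors and $\one$ for the all-ones vector.

\paragraph*{Semantics via guaranteed vectors}
As in~\cite{AA26}, a {\em configuration} $c=\zug{v,L}$ consists of a vertex and a nonempty set $L\subseteq[k]$ of colors that are still possible. Its {\em neighbors} $N(c)$ correspond to the edges $e=\zug{v,u}$. They are the configurations $\zug{u,L}$ if $v\in V_1$, and the configurations $\zug{u,L\cap l(e)}$ with $L\cap l(e)\neq\emptyset$ if $v\in V_2$.

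A strategy $\sigma$ {\em guarantees} $x\in\Real^k$ from $c$ if $\Pr^{\sigma,\tau}_v[\Diamond T]\geq x_g$ for every $g\in L$ and every $g$-strategy $\tau$. Let $K_c$ be the closure of the set of vectors in $[0,1]^k$ that can be guaranteed from $c$. Let $K^n_c$ be the set of vectors in $[0,1]^k$ that can be guaranteed when $T$ has to be reached within $n$ steps. Then
\[\val(v)=\max\set{\gamma:\gamma\one\in K_{\zug{v,[k]}}}.\]

\begin{lemma}[cf.~\cite{CF+13}]\label{lem:eq}
Let $c=\zug{v,L}$. If $v\in T$, then $K^n_c=K_c=[0,1]^k$. Otherwise $K^0_c=B_{[k]\setminus L}$, and
\[
K^{n+1}_c=\bigvee_{c'\in N(c)}K^n_{c'}\ \text{ if } v\in V_1,
\qquad
K^{n+1}_c=\bigwedge_{c'\in N(c)}K^n_{c'}\ \text{ if } v\in V_2 .
\]
Moreover, $K_c$ is the closure of the increasing union $\bigcup_nK^n_c$, and the sets $K_c$ satisfy the two displayed equations with the superscripts removed.
\end{lemma}
\begin{proof}
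A strategy from $c$ consists of a continuation for each neighbor, chosen independently, and of a distribution over the neighbors if $v\in V_1$. Fix $g\in L$. If $v\in V_1$, the worst-case probability against $g$ is the average of the worst-case probabilities of the continuations, since \PT sees the move. If $v\in V_2$, it is their minimum over the $g$-colored edges. By induction on $n$, this gives the equations and shows that $K^n_c$ is a down-closed polytope.

Clearly $K^n_c\subseteq K^{n+1}_c\subseteq K_c$. Suppose that $\sigma$ guarantees $x$, and let $\varepsilon>0$ and $g\in L$. The $g$-strategies form a product of finite sets, hence a compact space. Those under which $T$ is reached within $n$ steps with probability above $x_g-\varepsilon$ form an open set. These sets increase with $n$ and cover the space, so one of them is the whole space. Thus $x$ is within $\varepsilon$ of $K^n_c$, in the maximum norm, for large $n$.

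The equation for joins passes to the limit by continuity. For meets, let $x$ belong to every $K_{c'}$, and choose points of each $K^n_{c'}$ that converge to $x$. Their coordinate-wise minimum lies in $K^{n+1}_c$ and converges to $x$. The other inclusion is immediate. \qed
\end{proof}

\paragraph*{Games from equations}
It is convenient to describe games by equations. A {\em term} is built from boxes and variables using $\vee$ and $\wedge$. A {\em system} has one equation $X=\Theta_X$ for each of finitely many variables, where $\Theta_X$ is a term. The game of a system has a target, a losing sink, a vertex for each variable, and a vertex for each occurrence of any other subterm. A variable $X$ is a \PO vertex with a single edge, to $\Theta_X$. At a join, \PO chooses an operand. At a meet, \PT chooses an operand, along edges that carry all colors. A box $B_S$ is a bet on $S$, as in Example~\ref{ex:bluff}.

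Write $K(\Theta)$ for $K_{\zug{\Theta,[k]}}$. By Lem.~\ref{lem:eq}, $K(B_S)=B_S$, the map $K$ respects $\vee$ and $\wedge$, and $K(X)=K(\Theta_X)$. We call a polytope {\em definable} if it is given by a term without variables. The game of such a term ends after boundedly many steps, so every point of the polytope is guaranteed by some strategy.

\section{Playing Against Four Colors}
This section is devoted to the following result.

\begin{theorem}\label{thm:four}
For generalized CRA reachability games with $k\leq4$ colors, the set $K_{\zug{v,[k]}}$ is a polytope, and both this polytope and $\val(v)$ can be computed in polynomial time. The values of games with four colors are exactly $\frac12$ and the numbers $\frac12\pm\frac1{2m}$, for integers $m\geq1$.
\end{theorem}

Duplicating a color preserves the value, and the original set $K_{\zug{v,[k]}}$ is a projection of the new one. So it suffices to treat $k=4$. We start, however, with an invariant that holds for every $k$.

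\subsection{The vertices of definable polytopes}
The {\em anti-blocker} of a nonempty, closed, convex, and down-closed set $K\subseteq\Real^k_{\geq0}$ is $K^*=\set{a\geq0: a\cdot x\leq1\text{ for all }x\in K}$. We use the standard identities (see~\cite{Ful72})
\begin{equation}\label{eq:dual}
K^{**}=K,\qquad (K_1\vee K_2)^*=K_1^*\wedge K_2^*,\qquad (K_1\wedge K_2)^*=\overline{K_1^*\vee K_2^*}.
\end{equation}
The first follows by separation, since the normal of a separating hyperplane can be replaced by its positive part. The second is immediate, and together they imply the third.

\begin{lemma}\label{lem:tits}
Let $K\subseteq[0,1]^k$ be definable. Every vertex of $K$, and every vertex of $K^*$, can be written as $p/q$, where $p\in\Nat^k$ and the integer $q\geq1$ satisfy~\eqref{eq:tits}.
\end{lemma}

The proof attaches linear algebra to each rational point. A {\em representation} $M$ consists of finite-dimensional complex vector spaces $W_0,\ldots,W_k$ and linear maps $f_i:W_i\to W_0$, for $i\in[k]$. Its {\em dimension vector} is $\dim M=(q,p_1,\ldots,p_k)$, where $q=\dim W_0$ and $p_i=\dim W_i$. A {\em subrepresentation} consists of subspaces $U_i\subseteq W_i$ with $f_i(U_i)\subseteq U_0$. Direct sums are taken componentwise. An {\em endomorphism} consists of linear maps $\eta_i:W_i\to W_i$ with $\eta_0f_i=f_i\eta_i$, for $i\in[k]$. Its kernel and its image are subrepresentations, and their dimension vectors add up to $\dim M$.

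\begin{definition}[Representable cones]
Let $C\subseteq\Real^{k+1}_{\geq0}$ be a rational polyhedral cone. A representation $M$ {\em lies in} $C$ if $C$ contains the dimension vector of every subrepresentation of $M$, including $M$ itself. The cone $C$ is {\em representable} if every integer vector in $C$ has a positive integer multiple that is the dimension vector of a representation that lies in $C$.
\end{definition}

\begin{lemma}\label{lem:closure}
If $C$ and $C'$ are representable, then so are $C+C'$ and $C\cap C'$.
\end{lemma}
\begin{proof}
Suppose that $M$ lies in $C$ and $M'$ lies in $C'$. For a subrepresentation $U$ of $M\oplus M'$, the vector $\dim U$ is the sum of $\dim(U\cap M)$ and the dimension vector of the projection of $U$ to $M'$. Hence $M\oplus M'$ lies in $C+C'$. In particular, direct powers of $M$ lie in $C$, so we may always pass to common multiples. An integer vector in $C+C'$ has a multiple that is the sum of an integer vector in $C$ and one in $C'$. It follows that $C+C'$ is representable.

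Next, let $d\in C\cap C'$ be an integer vector. After passing to a multiple, some representation of dimension $d$ lies in $C$ and another lies in $C'$. The representations of dimension $d$ are tuples of matrices, and form an affine space $\mathcal A$. For each $d'$, those that have a subrepresentation of dimension $d'$ form a Zariski-closed set. Indeed, the conditions $f_i(U_i)\subseteq U_0$ define a closed subset of the product of $\mathcal A$ with Grassmannians, and projection along a projective variety is a closed map. There are finitely many $d'\leq d$, so the representations that lie in $C$ form a nonempty Zariski-open subset of $\mathcal A$. The same holds for $C'$, and two such subsets of an affine space intersect. \qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:tits}]
For a rational polyhedron $X\subseteq\Real^k_{\geq0}$ that contains $0$, let $\widehat X$ be the closed cone generated by $\set1\times X$. The map $X\mapsto\widehat X$ takes meets to intersections and closed joins to sums.

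The cone of $B_S$ is given by $p_i\leq q$ for $i\in S$ and $p_i=0$ for $i\notin S$. It is representable: take all $f_i$ injective. The cone of $B_S^*$ is given by $\sum_{i\in S}p_i\leq q$. It is representable too: choose the $f_i$ so that the induced map $\bigoplus_{i\in S}W_i\to W_0$ is injective. In both cases, injectivity passes to subrepresentations. By~\eqref{eq:dual} and Lem.~\ref{lem:closure}, the cones of $K$ and $K^*$ are representable.

Let $C$ be one of these two cones. A vertex $x$ of the corresponding polyhedron gives an extreme ray of $C$, spanned by $(1,x)$. Among the nonzero representations that lie in $C$ and have their dimension vector on this ray, let $M$ be one of least dimension, and write $\dim M=(q,p)$. Then $x=p/q$.

We claim that every endomorphism $\eta$ of $M$ is a scalar. After subtracting an eigenvalue, $\eta$ has a nonzero kernel. The dimension vectors of the kernel and the image belong to $C$ and add up to $\dim M$. Since the ray is extreme, both are on the ray. The kernel lies in $C$, because its subrepresentations are subrepresentations of $M$. By minimality it equals $M$, which proves the claim.

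The endomorphisms of $M$ are the solutions of $q\sum_ip_i$ homogeneous linear equations in $q^2+\sum_ip_i^2$ unknowns. The solution space has dimension one, and~\eqref{eq:tits} follows. \qed
\end{proof}

\paragraph{Warm-up: three colors.}
Inequality~\eqref{eq:tits} can be rewritten as
\begin{equation}\label{eq:squares}
\sum_i\Big(p_i-\frac q2\Big)^2+\Big(1-\frac k4\Big)q^2\leq1 .
\end{equation}
For $k=3$ it forces $q\leq2$, and every vertex is a $0/1$ vector or $(\frac12,\frac12,\frac12)$. There are thus finitely many definable polytopes, and the iteration in Lem.~\ref{lem:eq} stabilizes after $O(|V|)$ rounds. For $k=4$ there are infinitely many (Prop.~\ref{prop:values}), and more work is needed.

\subsection{A polynomial-time algorithm}
Fix a game with four colors, and let $h=\frac12\one$. By~\eqref{eq:squares}, the vertices in Lem.~\ref{lem:tits} belong to the set $P$ that consists of $h$ and the points
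\[
h+\frac uq,\quad\text{ where } u=\pm e_i\text{ and $q\geq2$ is even,}\quad\text{or } u\in\set{-\tfrac12,\tfrac12}^4\text{ and $q\geq1$ is odd.}
\]
We call $q$ the {\em denominator} of the point, and give $h$ denominator $2$. The set $P$ is compact and is contained in twelve lines through $h$. We first pass to the infinite horizon.

\begin{lemma}\label{lem:limit}
Each $K_c$ is a polytope with vertices in $P$. Moreover, there are $J_c\subseteq[4]$ and a set $A_c\subseteq P$ of at most $24$ vectors that vanish outside $J_c$, such that
\begin{equation}\label{eq:H}
K_c=\set{x\geq0:\ x_i=0\text{ for } i\notin J_c,\ \ a\cdot x\leq1\text{ for } a\in A_c}.
\end{equation}
\end{lemma}
\begin{proof}
By Lem.~\ref{lem:eq}, $K^n_c$ is definable. A line contains at most two vertices of a polyhedron, so each of $K^n_c$ and $(K^n_c)^*$ has at most $24$ vertices, all in $P$. Let $J_c$ be the set of coordinates that are not identically zero on $K_c$. For large $n$, the corresponding set for $K^n_c$ is also $J_c$. Then $(K^n_c)^*$ is the product of a polytope in the coordinates $J_c$ with an orthant in the others. By~\eqref{eq:dual}, $K^n_c$ has a description of the form~\eqref{eq:H} that uses the vertices of $(K^n_c)^*$.

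List both sets of vertices as $24$-tuples, with repetitions, and pass to a subsequence along which the tuples converge in $P$. The convex hull of the first limit tuple is $K_c$. Let $A_c$ be the second. Its inequalities hold on every $K^n_c$, as these sets increase, and hence on $K_c$. Conversely, if $x$ belongs to the right-hand side of~\eqref{eq:H} and $0<\varepsilon<1$, then $(1-\varepsilon)x\in K^n_c$ for large $n$. Thus $x\in K_c$. \qed
\end{proof}

From now on, each $A_c$ is inclusion-minimal, and we call its elements {\em normals}. If $J_c=[4]$, then $K_c$ is full-dimensional and each normal defines a facet.

Call $x\in P$ {\em neutral} if $\sum_ix_i=2$. Otherwise, its {\em level} is $\lambda(x)=1/(\sum_ix_i-2)$, and $x=h+w/\lambda(x)$ for a {\em direction} $w$ that is one of $e_i$, $h-e_i$, or $h/2$. The denominator of $x$ is then at most $2|\lambda(x)|$. Directions have coordinate sum $1$ and Euclidean norm at most $1$. For $x=h+w/\lambda$, we compute
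\begin{align}
x\cdot y-1&=\frac{\lambda+\lambda'+2\,w\cdot w'}{2\lambda\lambda'} &&\text{if } y=h+w'/\lambda',\label{eq:pair}\\
x\cdot y-1&=\frac{1/2+w\cdot(y-h)}{\lambda} &&\text{if $y$ is neutral.}\label{eq:neutral}
\end{align}
So whether a point satisfies an inequality depends on their levels only through the signs and the sum of the levels. This allows us to pump.

\begin{lemma}\label{lem:pump}
Every normal has denominator at most $10^4\cdot|V|$.
\end{lemma}
\begin{proof}
We use the following observation twice. Let $a\in A_c$ have positive coordinates and let $a\neq h$. Then $J_c=[4]$, and the facet defined by $a$ has a non-neutral vertex. Otherwise its affine hull would be the hyperplane $h\cdot x=1$, and $a$ would equal $h$.

First, suppose that $a=h+u/q$ is a neutral normal with $q\geq3$. Then $u\in\set{-\frac12,\frac12}^4$ has coordinate sum $0$, so $|w\cdot u|\leq\frac12$ for every direction $w$. By~\eqref{eq:neutral}, no non-neutral $x\in P$ satisfies $x\cdot a=1$, contrary to the observation. So neutral normals have denominator at most $2$.

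There are $15|V|$ configurations, and so at most $360|V|$ normals. Hence there is a multiple $D$ of $10$, with $10\leq D\leq3610|V|$, such that no normal $a$ has $D<|\lambda(a)|\leq D+10$. Call a non-neutral normal $a$ {\em deep} if $|\lambda(a)|>D+10$. It suffices to show that there are no deep normals.

For a deep normal $a$, let $\bar a$ have the same direction and level $\lambda(a)-2$. For other normals, let $\bar a=a$. For a non-neutral $x\in P$ with $|\lambda(x)|>D+5$, let $\tilde x$ have the same direction and level $\lambda(x)+2$. For other $x\in P$, let $\tilde x=x$. Neither shift changes the sign of a level. We claim that for every normal $a$ and every $x\in P$,
\begin{equation}\label{eq:shift}
x\cdot\bar a\leq1\iff\tilde x\cdot a\leq1 .
\end{equation}
This is trivial if neither $x$ nor $a$ is shifted, and it follows from~\eqref{eq:pair} if both are. Suppose that exactly one is shifted. If the other is neutral, we use~\eqref{eq:neutral}. If not, then $|\lambda(x)|$ and $|\lambda(a)|$ differ by more than $5$, by the choice of $D$. Thus $|\lambda(x)+\lambda(a)|>5$. The shift and the term $2\,w\cdot w'$ change this sum by at most $4$ in total, so the sign in~\eqref{eq:pair} is the same on both sides of~\eqref{eq:shift}.

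Let $\bar K_c$ be defined by~\eqref{eq:H} with each $a$ replaced by $\bar a$. If $\tilde x\neq x$, then all coordinates of both points are positive. So~\eqref{eq:shift} gives, for every configuration $c$ and every $x\in P$,
\begin{equation}\label{eq:transfer}
x\in\bar K_c\iff\tilde x\in K_c .
\end{equation}

We prove $K^n_c\subseteq\bar K_c$ by induction on $n$. Since $\bar K_c$ is convex, it suffices to show that $\tilde x\in K_c$ for every vertex $x$ of $K^n_c$. Recall that $x\in P$. If $n=0$ or the vertex of $c$ is a target, then $x$ is a $0/1$ vector, and $\tilde x=x\in K_c$. At a \PO configuration, $x$ belongs to $K^{n-1}_{c'}$ for some neighbor $c'$. At a \PT configuration, it does so for every neighbor $c'$. By the induction hypothesis and~\eqref{eq:transfer}, $\tilde x\in K_{c'}$ for some, respectively every, neighbor. In both cases $\tilde x\in K_c$, by Lem.~\ref{lem:eq}. This completes the induction, and taking closures gives $K_c\subseteq\bar K_c$.

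Now suppose that $a\in A_c$ is deep, and let $x$ be a non-neutral vertex of its facet. The numerator in~\eqref{eq:pair} vanishes for $x$ and $a$, so $\lambda(x)$ and $\lambda(a)$ have opposite signs. Therefore
\[
x\cdot\bar a-1=\frac{-2}{2\lambda(x)(\lambda(a)-2)}>0,
\]
which contradicts $x\in K_c\subseteq\bar K_c$. \qed
\end{proof}

\begin{lemma}\label{lem:alg}
All polytopes $K_c$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
A {\em template} is an inequality $x_i\leq0$, or an inequality $a\cdot x\leq1$ where $a\in P$ has denominator at most $10^4\cdot|V|$. There are $O(|V|)$ templates. By Lem.~\ref{lem:pump}, $K_c$ is the subset of $\Real^4_{\geq0}$ defined by the templates that hold on it.

The algorithm keeps a list of templates for each $c$, which defines a polytope $X_c\subseteq\Real^4_{\geq0}$. Initially, the list contains all templates that hold on $K^0_c$. At a non-target configuration $c$, a template is deleted if it fails on $\bigvee_{c'\in N(c)}X_{c'}$, when $c$ belongs to \PO, or on $\bigwedge_{c'\in N(c)}X_{c'}$, when $c$ belongs to \PT. Both tests reduce to linear programming. After $O(|V|^2)$ deletions, no further deletion applies.

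By induction on the deletions and Lem.~\ref{lem:eq}, a template that holds on $K_c$ is never deleted from the list of $c$, so $X_c\subseteq K_c$ throughout. On termination, induction on $n$ gives $K^n_c\subseteq X_c$. Hence $X_c=K_c$. \qed
\end{proof}

We can read the value off~\eqref{eq:H}, with $c=\zug{v,[4]}$. If $J_c\neq[4]$, it is $0$. Otherwise it is $1/\sum_ia_i$ for some normal $a=h+u/q$, where $u=0$ if $a=h$. With $s=\sum_iu_i\in\set{0,\pm1,\pm2}$, this number equals $\frac12-\frac{s}{2(2q+s)}$. If $s\neq0$, then $s$ divides $2q+s$. So the value has the form stated in Thm.~\ref{thm:four}, with $m=O(|V|)$. The next proposition completes the proof of the theorem.

\begin{proposition}\label{prop:values}
Each of the numbers $\frac12$ and $\frac12\pm\frac1{2m}$, for $m\geq1$, is the value of a game with four colors.
\end{proposition}
\begin{proof}
We construct definable polytopes $K$, and refer to $\max\set{\gamma:\gamma\one\in K}$ as the value of $K$. With $j$ ranging over $\set{2,3,4}$, let
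\begin{align*}
U&=\textstyle\bigvee_{|S|=2}B_S, & F_1&=B_{\set1}\vee B_{\set{2,3,4}},\\
F_2&=\textstyle\bigwedge_j\big(B_{\set{1,j}}\vee B_{[4]\setminus\set j}\big), & F_3&=\textstyle\bigvee_jB_{[4]\setminus\set j}.
\end{align*}
These sets are invariant under permuting the colors $2,3,4$. The {\em slice} of such a set consists of the pairs $(y,z)\in[0,1]^2$ for which it contains $(y,z,z,z)$. Slicing respects meets and, by averaging over the permutations, joins. The slices of $U,F_1,F_2,F_3$ are $y+3z\leq2$, $y+z\leq1$, $z\leq\frac12$, and $z\leq\frac23$, respectively.

Let $r_n=(\frac12+\frac1n,\frac12)$ for even $n$, and $r_n=(\frac12-\frac1{2n},\frac12+\frac1{2n})$ for odd $n$. Define $U_1=U\vee F_1$, $U_2=U\vee F_2$, and $U_3=U\vee(F_1\wedge F_3)$. Define $U_{n+3}$ as $U\vee(U_n\wedge F_1)$ for even $n$, and as $U\vee(U_n\wedge F_2)$ for odd $n$. We claim that the slice of $U_n$ is the union of the slice of $U$ and the triangle with corners $(0,\frac23)$, $r_n$, and $(1,\frac13)$. This is clear for $n\leq3$. Let $r=(0,\frac23)$ for even $n$, and $r=(1,\frac13)$ for odd $n$. Meeting with $F_1$, respectively $F_2$, cuts the triangle down to the one with corners $r$, $(\frac12,\frac12)$, and $(nr_n+3r)/(n+3)=r_{n+3}$. The claim follows.

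The diagonal leaves the slice of $U_n$ at $(2nr_n+3r)/(2n+3)$, so $U_n$ has value $\frac12+\frac1{2(2n+3)}$. The largest coordinate sum in $U_n$ is $2+\frac1n$, so the join of its images under all permutations of the colors has value $\frac12+\frac1{4n}$. Together with $B_{[4]}$ and $F_3$, this gives $\gamma=\frac12+\frac1{2m}$ for every $m\geq1$.

Take one of these polytopes, of value $\gamma$, and let $K$ be the meet of its images under all permutations. The largest coordinate sum in $K$ is $4\gamma$, so $K^*$ has value $\frac1{4\gamma}=\frac12-\frac1{2(m+1)}$. To see that $K^*$ is definable, let $\Delta=\bigvee_iB_{\set i}$. None of $U,F_1,F_2,F_3,B_{[4]}$ changes when each box $B_S$ in its definition is replaced by $B_S\vee\Delta$. Since $(B_S\vee\Delta)^*=\bigvee_{i\in S}B_{([4]\setminus S)\cup\set i}$, we can apply~\eqref{eq:dual}. Finally, $B_\emptyset$ has value $0$ and $U$ has value $\frac12$. \qed
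\end{proof}

\section{Playing Against Five Colors}\label{sec:five}
For $k=5$, inequality~\eqref{eq:squares} holds for every rational point of the ball inscribed in the cube, so it no longer restricts the vertices there. We show that games can exploit this freedom.

\begin{theorem}\label{thm:five}
It is undecidable whether a vertex $v$ of a generalized CRA reachability game with five colors has $\val(v)\geq\frac25$. More precisely, from an instance of Post's correspondence problem one can compute such a game and a vertex $v$ with the following properties. If the instance has a solution, then $\val(v)<\frac25$. If it has none, then some strategy $\sigma$ has $\val(\sigma,v)=\frac25$.
\end{theorem}

We only use systems whose boxes $B_S$ have $|S|=2$. By induction on the horizon in Lem.~\ref{lem:eq}, every set $K(\Theta)$ then lies in the half-space $\sum_ix_i\leq2$. Let $H$ be the hyperplane $\sum_ix_i=2$, and call $K(\Theta)\cap H$ the {\em trace} of $\Theta$. A trace may be empty. Since all sets lie on one side of $H$, taking traces respects both joins and meets. The trace of $B_{\set{i,j}}$ is the point $e_i+e_j$. The value of the vertex $\Theta$ is at most $\frac25$, with equality iff its trace contains $\frac25\one$.

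\subsection{Constructing rational constants}
A subset of $H$ is {\em constructible} if it is the trace of a term without variables. Consider the simplex $\Lambda=\set{x\in H:x_i\leq\frac12\text{ for all }i}$, whose center is $\frac25\one$.

\begin{lemma}\label{lem:points}
Every nonempty rational polytope in the relative interior of $\Lambda$ is constructible, and a term for it can be computed.
\end{lemma}
\begin{proof}
By taking joins, it suffices to treat single points. A nonzero vector $p\in\Nat^5$ stands for the point $2p/\sum_ip_i$ of $H$, and we call $p$ constructible if this point is. The vectors $e_i+e_j$ with $i\neq j$ are constructible. We repeatedly use one rule. Suppose that $p$ is a nonnegative combination of a finite set $F$ of constructible vectors, and also of another such set $F'$. If the linear spans of $F$ and $F'$ intersect in a line, then $p$ is constructible, as the meet of the join of $F$ and the join of $F'$. In particular, the rule applies when the two spans are distinct planes.

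Let $b_i=\one-e_i$. These vectors form a basis of $\Real^5$, and they stand for the vertices of $\Lambda$. Let $r=(2,1,1,1,1)$.

\smallskip\noindent{\em Step 1: each $b_i$ is constructible.} We have $b_5=(e_1+e_2)+(e_3+e_4)=(e_1+e_3)+(e_2+e_4)$, and the other cases are symmetric.

\smallskip\noindent{\em Step 2: $e_i+e_j+nb_i$ is constructible for $i\neq j$ and $n\geq0$.} We use induction on $n$. By symmetry, consider $(1,n+1,n,n,n)$, which equals
\[
(e_1+e_2)+nb_1=\big(e_1+e_3+(n-1)b_1\big)+(e_2+e_4)+(e_2+e_5).
\]
In the span of the two vectors on the left, the last three coordinates are equal. A combination of the three vectors on the right has this property only if its three coefficients are equal. So the rule applies.

\smallskip\noindent{\em Step 3: $r+nb_i$ is constructible for all $i$ and $n\geq0$.} For $i\neq1$ this is Step~2, since $r=e_i+e_1+b_i$. For $i=1$, we use
\[
r+nb_1=(e_1+e_2+nb_1)+(e_1+e_3)+(e_4+e_5).
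\]
In the span of $r$ and $b_1$, the last four coordinates are equal. Again, this forces equal coefficients on the right.

\smallskip\noindent{\em Step 4: $p=r+\sum_in_ib_i$ is constructible for all integers $n_i\geq0$.} We use induction on $\sum_in_i$. By Step~3, we may assume that $n_i,n_j>0$ for some $i\neq j$. Then $p=(p-b_i)+b_i=(p-b_j)+b_j$. Since $r=\frac12(-b_1+b_2+b_3+b_4+b_5)$, no coordinate of $p$ in the basis $b_1,\ldots,b_5$ vanishes. Hence $p,b_i,b_j$ are linearly independent, and the two planes are distinct. After doubling, we conclude that $\sum_im_ib_i$ is constructible whenever all $m_i$ are positive and odd.

\smallskip\noindent{\em Step 5.} We now write vectors in the basis $b_1,\ldots,b_5$. A rational point in the relative interior of $\Lambda$ is given by a vector $m$ of positive integers. The set $\set{1,3}^5$ spans $\Real^5$, so it contains $\mu$ and $\mu'$ such that $m,\mu,\mu'$ are linearly independent. In $4m=\mu+(4m-\mu)=\mu'+(4m-\mu')$, all four summands have positive odd coordinates, and the two planes are distinct. \qed
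\end{proof}

The lemma lets us work with systems whose constants are arbitrary nonempty rational polytopes in $\Real^4$. Given such a system, choose a rational affine bijection $\iota:\Real^4\to H$ with $\iota(0)=\frac25\one$ that shrinks all constants into the relative interior of $\Lambda$. Replace each constant by a term for its image, take the game of the resulting system, and identify $H$ with $\Real^4$ through $\iota$. We obtain the following.

\smallskip\noindent{\bf Observation:} The traces of the variables form a solution of the original system in compact convex subsets of $\Real^4$. The value of a variable is below $\frac25$ unless its trace contains $0$.

\smallskip
We also need to build strategies. For $x\in\Real^4$ and $\varepsilon\geq0$, a strategy {\em $\varepsilon$-achieves} $x$ from $\Theta$ if it guarantees $\iota(x)-\varepsilon\one$ from $\zug{\Theta,[5]}$. Every point of a constant can be $0$-achieved from that constant. A point that is $\varepsilon$-achieved from both operands of a meet is $\varepsilon$-achieved from the meet. If $x$ is $\varepsilon$-achieved from one operand of a join and $x'$ is $0$-achieved from the other, then choosing the former with probability $\theta$ yields a strategy that $\theta\varepsilon$-achieves $\theta x+(1-\theta)x'$.

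\subsection{Applying affine maps}
We identify $\Real^3$ with $\Real^3\times\set0\subseteq\Real^4$ and write $Q=[0,1]^3$. The fourth dimension gives us room to move a simplex one vertex at a time.

\begin{lemma}\label{lem:affine}
For every rational affine map $f:\Real^3\to\Real^3$, one can compute a term $f[X]$, with a single occurrence of $X$ and with rational polytopes in $\Real^4$ as constants, such that:
\begin{enumerate}
\item For every convex $X\subseteq\Real^4$, the term evaluates to $f(X\cap Q)$.
\item For every $x\in Q$, \PO has a way to play from $f[X]$, for as long as $X$ is not reached, with the following property. For every $\varepsilon\geq0$, if he continues from $X$ with a strategy that $\varepsilon$-achieves $x$, then he $\frac\varepsilon4$-achieves $f(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d_0,\ldots,d_3$ be the vertices of a rational simplex in $\Real^3$ that contains $Q$. Choose rational points $d'_0,\ldots,d'_3\in\Real^4$ such that, for $0\leq j\leq3$,
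\[
d_j\notin\aff(d'_0,\ldots,d'_j,d_{j+1},\ldots,d_3)\ \text{ and }\ d'_j\notin\aff(f(d_0),\ldots,f(d_j),d'_{j+1},\ldots,d'_3).
\]
A generic choice works. For the first condition, it suffices that the five points involved are affinely independent, and $d_j,\ldots,d_3$ already are. For the second, it suffices that $d'_j,\ldots,d'_3$ together with an affine basis of $\aff(f(d_0),\ldots,f(d_j))$ are affinely independent, and these are at most five points. So suitable points can be found by search.

We transform the tuple $(z_0,\ldots,z_3)=(d_0,\ldots,d_3)$ in eight steps. For $j=0,\ldots,3$ we replace $d_j$ by $d'_j$, and then for $j=0,\ldots,3$ we replace $d'_j$ by $f(d_j)$. We start with the term $X\wedge Q$. A step that replaces $z_j$ by $z'_j$ changes the current term $\Theta$ to
\[
(\Theta\vee\set o)\wedge S,\qquad\text{where } o=2z'_j-z_j
\]
and $S$ is the convex hull of the new tuple. By our choice of points, $z_j\notin\aff(S)$, and so $o\notin\aff(S)$. The final term is $f[X]$.

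Consider a point $y=\frac1\mu\sum_i\mu_iz_i$, with weights $\mu_i\geq0$ whose sum is $\mu>0$. The segment from $y$ to $o$ contains the point
\begin{equation}\label{eq:step}
y'=\frac{\mu y+\mu_jo}{\mu+\mu_j}=\frac{2\mu_jz'_j+\sum_{i\neq j}\mu_iz_i}{\mu+\mu_j}\in S .
\end{equation}
It contains no other point of $S$, because $o\notin\aff(S)$. The join of a nonempty convex set with $o$ is the union of such segments, and the step takes the empty set to itself. So the step maps each point $y$ to $y'$: it replaces $z_j$ by $z'_j$ and doubles its weight. Start from $x=\sum_i\mu_id_i\in X\cap Q$, with $\sum_i\mu_i=1$. After eight steps every weight has been multiplied by $4$, and the point is $\sum_i\mu_if(d_i)=f(x)$. This proves the first claim.

For the second claim, follow the same sequence of points for the given $x$. At the join of each step, \PO moves to $\Theta$ with probability $\mu/(\mu+\mu_j)$, and to $\set o$ otherwise. By~\eqref{eq:step}, the step multiplies the error by this probability. The product of the eight probabilities telescopes to $\frac14$. \qed
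\end{proof}

\subsection{The reduction}
An instance of Post's correspondence problem consists of pairs $(\alpha_i,\beta_i)$, for $i\in[m]$, of nonempty words over the alphabet $\set{0,2}$. For $w=i_1\cdots i_n\in[m]^*$, let $\alpha(w)=\alpha_{i_1}\cdots\alpha_{i_n}$, and define $\beta(w)$ likewise. A {\em solution} is a nonempty $w$ with $\alpha(w)=\beta(w)$. It is undecidable whether a solution exists~\cite{Pos46}.

Intuitively, \PT spells out a word $w$, and \PO has to show that $\alpha(w)\neq\beta(w)$. We place the words on a parabola, so that he cannot pass off one word as a mixture of others.

\paragraph*{Encoding}
For a digit $d$, let $\psi_d(t)=(t+d)/5$, and for a word $u=d_1\cdots d_n$, let $\psi_u=\psi_{d_1}\circ\cdots\circ\psi_{d_n}$. We encode $u\in\set{0,2}^*$ by the interval $I(u)=\psi_{u4}([0,1])$. Distinct words have disjoint intervals. Indeed, neither of $u4$ and $u'4$ is a prefix of the other, and the intervals $\psi_d([0,1])$ for $d\in\set{0,2,4}$ are disjoint.

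For $i\in[m]$, consider the invertible affine map
\[
\varphi_i(y,z)=\Big(\frac{y+2i}{2m+1},\ \frac{z+4iy+4i^2}{(2m+1)^2}\Big).
\]
It maps $[0,1]^2$ into itself, preserves the parabola $z=y^2$, and is a contraction in the maximum norm. On $[0,1]^2$, the first coordinates of $\varphi_1,\ldots,\varphi_m$ range over pairwise disjoint intervals that avoid $0$. For $w=i_1\cdots i_n$, let $(y_w,y_w^2)=\varphi_{i_1}\circ\cdots\circ\varphi_{i_n}(0,0)$, and let $x_w=(y_w,y_w^2,0)\in Q$. The empty word gives the point $0$. For $\gamma\in\set{\alpha,\beta}$ and $i\in[m]$, we define affine maps of $\Real^3$:
\begin{gather*}
\Phi_{\gamma,i}(y,z,t)=(\varphi_i(y,z),\psi_{\gamma_i}(t)),\qquad \Psi_i(y,z,t)=(\varphi_i^{-1}(y,z),t),\\
\pi(y,z,t)=(y,z,0).
\end{gather*}

\paragraph*{The system}
The variables are $X_{\gamma,b}$, for $\gamma\in\set{\alpha,\beta}$ and $b\in\set{0,1}$, together with $Y$ and $Z$:
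\begin{align*}
X_{\gamma,b}&=\set{(0,0,\psi_4(b))}\vee\textstyle\bigvee_{i\in[m]}\Phi_{\gamma,i}[X_{\gamma,b}],\\
Y&=\pi\big[(X_{\alpha,0}\vee\pi[X_{\alpha,0}])\wedge X_{\beta,1}\big]\ \vee\ \pi\big[(X_{\beta,0}\vee\pi[X_{\beta,0}])\wedge X_{\alpha,1}\big],\\
Z&=\textstyle\bigwedge_{i\in[m]}\Psi_i[Y\wedge Z].
\end{align*}
The initial vertex is $Z$. Let $\xi_{\gamma,b}(w)=(y_w,y_w^2,\psi_{\gamma(w)4}(b))$. Its last coordinate is the left end of $I(\gamma(w))$ if $b=0$, and the right end if $b=1$. For the empty word, this point is the constant in the first equation, and $\xi_{\gamma,b}(iw)=\Phi_{\gamma,i}(\xi_{\gamma,b}(w))$. The next two lemmas prove Thm.~\ref{thm:five}.

\begin{lemma}
If the instance has a solution, then $\val(Z)<\frac25$.
\end{lemma}
\begin{proof}
By the observation, it suffices to show that $0\notin Z$ whenever compact convex sets satisfy the system. Fix such sets.

By its equation and Lem.~\ref{lem:affine}, $X_{\gamma,b}$ is a nonempty subset of $Q$. On nonempty compact convex subsets of $Q$, the right-hand side of this equation is a contraction for the Hausdorff distance in the maximum norm. So it has a unique fixed point. Let $\Omega$ be the closure of $\set{\xi_{\gamma,b}(w):w\in[m]^*}$. Then $\Omega=\set{(0,0,\psi_4(b))}\cup\bigcup_i\Phi_{\gamma,i}(\Omega)$, and therefore $X_{\gamma,b}=\conv(\Omega)$. The $m+1$ parts of this union have pairwise disjoint sets of first coordinates. By induction on $|w|$, the only point of $\Omega$ with first coordinate $y_w$ is $\xi_{\gamma,b}(w)$.

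Let $w$ be a solution of the instance, and let $I(\alpha(w))=I(\beta(w))=[t_0,t_1]$, where $0<t_0<t_1$. The {\em fiber} of a set $X$ is $\set{t:(y_w,y_w^2,t)\in X}$. The sets $X_{\gamma,b}$, and all sets obtained from them by $\pi$, joins, and meets, lie in the convex region $z\geq y^2$. On this region, the affine function $z-2y_wy+y_w^2$ is nonnegative and vanishes only when $(y,z)=(y_w,y_w^2)$. Hence the fiber of a convex hull is the convex hull of the fibers. It follows that $X_{\gamma,b}$ has fiber $\set{t_b}$, and that $X_{\gamma,0}\vee\pi[X_{\gamma,0}]$ has fiber $[0,t_0]$. Both meets in the equation for $Y$ thus have empty fibers, and $x_w\notin Y$.

For every word $u$ and $i\in[m]$, the map $\Psi_i$ is injective and sends $x_{iu}$ to $x_u$. So $x_u\in Z$ implies $x_{iu}\in Y\wedge Z$. If $0$ belonged to $Z$, then $Y$ would contain $x_u$ for every nonempty $u$, and in particular $x_w$. \qed
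\end{proof}

\begin{lemma}
If the instance has no solution, then some strategy $\sigma$ has $\val(\sigma,Z)=\frac25$.
\end{lemma}
\begin{proof}
By Lem.~\ref{lem:affine} and induction on $|w|$, each point $\xi_{\gamma,b}(w)$ can be $0$-achieved from $X_{\gamma,b}$. Let $w$ be nonempty. The intervals $I(\alpha(w))$ and $I(\beta(w))$ are disjoint, and by symmetry we may assume that $I(\beta(w))$ is on the left. Then $\xi_{\beta,1}(w)$ is a convex combination of $\xi_{\alpha,0}(w)$ and $\pi(\xi_{\alpha,0}(w))$. So it can be $0$-achieved from $(X_{\alpha,0}\vee\pi[X_{\alpha,0}])\wedge X_{\beta,1}$, and $x_w$ can be $0$-achieved from $Y$.

We define strategies $\sigma_w$ from $Z$, for all $w\in[m]^*$ simultaneously. When \PT chooses the $i$-th operand, $\sigma_w$ plays in $\Psi_i[Y\wedge Z]$ as Lem.~\ref{lem:affine} prescribes for the point $x_{iw}$. Suppose that the play reaches $Y\wedge Z$. If \PT moves to $Y$, then \PO switches to a strategy that $0$-achieves $x_{iw}$. If she moves to $Z$, he switches to $\sigma_{iw}$.

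Let $\varepsilon\geq0$ be the least number such that every $\sigma_w$ $\varepsilon$-achieves $x_w$. It exists because the points $\iota(x_w)$ are bounded. By Lem.~\ref{lem:affine}, every $\sigma_w$ in fact $\frac\varepsilon4$-achieves $x_w$, since $x_w=\Psi_i(x_{iw})$ for all $i$. Hence $\varepsilon=0$. The strategy for the empty word thus guarantees $\iota(0)=\frac25\one$, and no strategy has a larger value. \qed
\end{proof}

\section{Variants}
We carry the two theorems over to related models, and then turn to approximation.

\subsection{A probabilistic choice of colors}
Suppose that the color is drawn from a known rational distribution $\rho$, as in the p-CRA games of~\cite{AA26}, and that \PT then plays adversarially within her color. The value is $\sup_\sigma\sum_g\rho(g)\inf_\tau\Pr^{\sigma,\tau}_v[\Diamond T]$, where $\tau$ ranges over $g$-strategies.

\begin{corollary}
For generalized CRA reachability games with a known distribution over colors, the value is computable in polynomial time for at most four colors. For five uniformly distributed colors, it is undecidable whether the value is at least $\frac25$.
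\end{corollary}
\begin{proof}
The value is the maximum of $\rho\cdot x$ over $K_{\zug{v,[k]}}$, so the first claim follows from Thm.~\ref{thm:four}. For the second, add the equation $Z'=Z\wedge\set0$ to the system of Sec.~\ref{sec:five}, and start from $Z'$. The value is at least $\frac25$ iff the trace of $Z'$ is nonempty, that is, iff the trace of $Z$ contains $0$. \qed
\end{proof}

\subsection{Multiple reachability objectives}
Consider a turn-based game without colors and without probabilistic transitions, with target sets $T_1,\ldots,T_k$. A vector $x\in[0,1]^k$ is {\em achievable} if a single mixed strategy ensures that each $T_g$ is reached with probability at least $x_g$, whatever \PT does.

\begin{corollary}
For turn-based games without chance and with at most four reachability objectives, the closure of the set of achievable vectors is a polytope that can be computed in polynomial time. With five objectives, it is undecidable whether $\frac25\one$ is achievable.
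\end{corollary}
\begin{proof}
Label every \PT edge with all colors. In front of each vertex $v$, insert a \PT vertex that sends the colors $g$ with $v\in T_g$ to a new target, and the other colors to $v$. A vector is achievable iff it can be guaranteed in this game, so Thm.~\ref{thm:four} applies. Conversely, in the game of a system, turn the boxes into sinks and let $T_g$ consist of the boxes $B_S$ with $g\in S$. Guaranteed vectors and achievable vectors coincide, so Thm.~\ref{thm:five} applies. \qed
\end{proof}

\subsection{Approximating the value}
Ashok et al.~\cite{AC+20} prove that the set of achievable vectors of a turn-based stochastic game, with any number of reachability objectives, can be effectively approximated from inside and from outside to any precision. Apply this to the graph of configurations, with $T_g=\set{\zug{v,L}:v\in T\text{ or }g\notin L}$. Ruling out $g$ never helps \PT against $T_g$, so a vector is achievable from $\zug{v,[k]}$ iff it can be guaranteed. The value is therefore approximable for every $k$, and the games with value below a given rational can be enumerated. Post's problem is complete for the recursively enumerable sets, so Thm.~\ref{thm:five}, with duplicated colors, gives the following.

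\begin{corollary}
For every fixed $k\geq5$, deciding whether a generalized CRA reachability game with $k$ colors has value at least $\frac25$ is $\Pi^0_1$-complete.
\end{corollary}

\section{Discussion}
We studied reachability games in which the proponent randomizes and the opponent can bluff about her color. Such games have finitely many values with three colors, a single converging family of values with four, and an undecidable threshold problem with five. These cases match the finite, tame, and wild cases of the classification of subspace systems, and Lem.~\ref{lem:tits} links the two subjects.

Several questions remain. First, our algorithm is for reachability. The pumping argument uses the fact that $K_c$ is a limit from below, and we do not know whether Thm.~\ref{thm:four} extends to parity objectives. Second, for four colors we compute the closure of the set of guaranteed vectors, but we do not decide whether the value is attained. Third, for five colors we treat non-strict thresholds only, and we do not determine the complexity of approximation. Finally, it would be interesting to characterize the definable polytopes for $k\geq5$. The proof of Lem.~\ref{lem:tits} gives a necessary condition, and Lem.~\ref{lem:points} suggests that there is much freedom within it.

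\end{document}
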